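# Exact evaluation of $d$-variate Kolmogorov–Smirnov statistics ($d\ge3$): exponent $d/2$ for one side, and below $(d+1)/2$ for both sides on word-size data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The one-sample Kolmogorov–Smirnov statistic of $n$ points in $[0,1]^d$, taken against the uniform law, is their star discrepancy $D=\max(D^+,D^-)$. For fixed $d\ge3$ the best published running time is $O(n^{d/2+1})$, or $\tilde O(n^2)$ when $d=3$. We evaluate $D^-$ exactly in $\tilde O(n^{d/2})$ time, which is optimal among combinatorial algorithms under the combinatorial clique hypothesis. We evaluate $D$ exactly in $\tilde O(n^{(d+1)/2-1/(d^2-2d+2)})$ time for even $d$. For odd $d$ and rational coordinates of $O(\log n)$ bits, we use recent subquadratic $(\min,+)$-convolution to obtain an exponent strictly below $(d+1)/2$. On such data the trivariate statistic therefore takes truly subquadratic time.

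## 1 Introduction

### 1.1 Background

Kolmogorov–Smirnov tests compare distribution functions through their largest difference. Zawistowski [1] evaluates the bivariate two-sample statistic in $O(n\log n)$ time, using a sweep and a tree of prefix-sum extrema (see also [2]). In fixed dimension $d\ge3$ the two-sample statistic is a weighted depth problem and takes $O(n^{d/2})$ time [3, 4].

The test of Justel, Peña and Zamar [5], from which [1] starts, is a one-sample test. It transforms the data to the unit cube and compares them with the uniform law. The resulting statistic is the star discrepancy, which is also the standard quality measure for quasi-Monte Carlo point sets.

Dobkin, Eppstein and Mitchell [6] evaluate it by cutting the cube into $O(n^{d/2})$ cells, following [7], and running an $O(n)$ dynamic program in each cell. Their $O(n^{d/2+1})$ bound from 1996 is still reported as the best known [8, 9]. For $d=3$, applying their planar algorithm slice by slice gives $\tilde O(n^2)$. Merely writing down the $O(\sqrt n)$ entries of each dynamic programming table would cost $n^{(d+1)/2}$.

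We prove the following for fixed $d\ge3$.

- The one-sided statistic $D^-$ can be evaluated exactly in $\tilde O(n^{d/2})$ time (Theorem 2.4). A smaller exponent would refute the combinatorial clique hypothesis if the algorithm were combinatorial (Theorem 4.1). The earlier reduction [10] gives exponent $d/4$.
- The two-sided statistic $D$ can be approximated within a factor $1+\delta$ in $\tilde O(n^{d/2}/\sqrt\delta)$ time (Theorem 2.5). Discretizing the volume and applying [3] gives $\tilde O((n/\delta)^{d/2})$.
- For even $d$, $D$ can be evaluated exactly in $\tilde O(n^{(d+1)/2-1/(d^2-2d+2)})$ time. For $d=4$ the exponent drops from $3$ to $12/5$ (Theorem 3.3).
- For odd $d$ and $O(\log n)$-bit rational coordinates, $D$ can be evaluated exactly in $O(n^{(d+1)/2-\gamma_d})$ time, with a small $\gamma_d>0$ (Theorem 3.3). Only this result uses the algorithm of Alman and Vassilevska Williams [11]. For $d=3$ a tool of that strength is necessary (Theorem 4.2).

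All the algorithms rest on one fact. In a suitable partition, the average cell has only polylogarithmically many candidate values in every coordinate but one, instead of $\sqrt n$.

Charging changes of a maximum to tree nodes is the idea of kinetic tournaments [12], and of the "kinetic segment tree" of programming folklore. Merging solutions over classes of outer coordinates resembles the divide and conquer of [13]. Encoding one clique vertex per axis is due to Chan [14].

### 1.2 One-sample Kolmogorov statistics

Let $F_n$ be the empirical distribution function of $n$ points in $[0,1]^d$, and let $\operatorname{vol}(x)=\prod_jx_j$. Define
$$D^+=\sup_x\,(F_n(x)-\operatorname{vol}(x)),\qquad D^-=\sup_x\,(\operatorname{vol}(x)-F_n(x)),\qquad D=\max(D^+,D^-).$$

The notation $\tilde O$ hides powers of $\log n$ that depend on $d$. Arithmetic operations and comparisons have unit cost. The geometric tests we use have bounded degree in the coordinates, so the bounds also hold on a word RAM for $O(\log n)$-bit rationals.

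Rank the points $1,\dots,n$ on each axis, breaking ties arbitrarily, and call $0,\dots,n$ **positions**. For $t\in\{0,\dots,n\}^d$, let $c(t)$ be the number of points whose rank on every axis $j$ is at most $t_j$. A range tree counts the points in any box of ranks in $\tilde O(1)$ time.

Fix a sign $\sigma$. For $\sigma=+$, let $z_j(s)$ be the $s$-th smallest coordinate on axis $j$, with $z_j(0)=0$. For $\sigma=-$, let it be the $(s+1)$-th smallest, with $z_j(n)=1$. Write $\operatorname{vol}(t)=\prod_jz_j(t_j)$, also for tuples on a subset of the axes, and put
$$\Phi(t)=\sigma\,(c(t)-n\operatorname{vol}(t)).$$
The following discretization is standard [8].

**Lemma 1.1.** $nD^\sigma=\max_t\Phi(t)$.

*Proof.* Given $x$, let $t_j$ count the points with $j$-th coordinate at most $x_j$. Then $c(t)=nF_n(x)$ and $\sigma z_j(t_j)\le\sigma x_j$. Hence $\max\Phi\ge nD^\sigma$.

Conversely, for $\sigma=+$ we have $c(t)\le nF_n(z(t))$. For $\sigma=-$ we have $c(t)\ge nF_n(x)$ whenever $x_j<z_j(t_j)$ for all $j$, and we let $x$ increase to $z(t)$. If no such $x$ exists, then $\Phi(t)\le0\le nD^-$. □

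Throughout, $t^*$ is the lexicographically smallest maximizer of $\Phi$.

## 2 Evaluating extrema of tilted sums with binary trees

### 2.1 Binary trees

Let $N$ be the least power of $4$ exceeding $n$, and let $r=\sqrt N$. On each axis we build a tree of depth $O(\log n)$ whose nodes are nonempty intervals of positions.

- A node $I$ of depth $h\le\log_2N$ holds the positions whose values lie in one half-open dyadic interval of length $2^{-h}$. The value $1$ goes to the last interval. The closure of the interval is the **range** of $I$, and its length is the **width** $w(I)$.
- Below that depth, nodes are halved by number of positions until they are singletons. They inherit the range of their parent, of width $1/N$.

A node **lies in** itself and in its ancestors. A point of rank $s$ is **inside** $I$ if $s-1,s\in I$. A point that is not inside $I$ compares in the same way with all positions of $I$.

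A **box** is a product of nodes, called its **sides**. The **window** of a product $R$ of nodes is the interval
$$W(R)=\Big\{n\prod_k\xi_k:\ \xi_k\text{ in the range of the $k$-th side of }R\Big\}.$$

For a power of two $\lambda\le N$, the **$\lambda$-blocks** are the highest nodes with width at most $\lambda/N$ and at most $\lambda$ positions. They partition the axis.

For $\lambda'\le\lambda$, a $\lambda$-block contains $\tilde O(\lambda/\lambda')$ $\lambda'$-blocks. Indeed, at each depth at most $\lambda/\lambda'$ of its nodes violate either condition for $\lambda'$. In particular, each axis has $\tilde O(N/\lambda)$ $\lambda$-blocks.

### 2.2 Keeping track of winners

Let $I$ be a node on axis $j$, let $t$ be a tuple, and let $\mu\ge0$ be a **slope**. The **winner** of $I$ is the smallest $s\in I$ that maximizes
$$\sigma\,\big(c(t_1,\dots,t_{j-1},s,t_{j+1},\dots,t_d)-\mu z_j(s)\big).\tag{1}$$

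For a box $C=\prod_kI_k$ and $t\in C$, the **list** $\Lambda_j(C,t)$ is the set of winners of $I_j$ for slopes in $W(\prod_{k\ne j}I_k)$. We use two properties of lists.

- If $t^*\in C$, then $t^*_j\in\Lambda_j(C,t^*)$.
- The counts at two members of a list differ by at most $w(I_j)$ times the largest slope in the window. This holds because each member is at least as good as the other at its own slope.

**Lemma 2.1.** *After $\tilde O(n^{d/2})$ preprocessing, a winner of any node lying in an $r$-block can be found in $\tilde O(1)$ time. A list of such a node, with the slope interval of each member, can be produced in $\tilde O(1)$ time per member.*

*Proof.* Plot the count in (1) against $z_j(s)$. Winners are vertices of the upper hull if $\sigma=+$, and of the lower hull if $\sigma=-$. A list is a run of consecutive vertices.

The sequence of hull positions depends only on how $t$ compares with the points inside $I$. So $I$ has at most $|I|^{d-1}$ hulls, and there are $\tilde O(Nr^{d-2})$ hulls in total.

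Store each hull as a persistent balanced tree of positions, and obtain heights by range counting. A hull is formed from the hulls of the children by finding their common tangent [15], then splitting and concatenating. This takes $\tilde O(1)$ time. Queries are binary searches. □

A **stack** along axis $i$ is a family of boxes with the same sides off axis $i$ and disjoint sides on axis $i$, such that side $i$ is a widest side of every box.

**Lemma 2.2.** *Let $C_1,\dots,C_T$ be a stack along $i$, let the tuples $t^q\in C_q$ agree off axis $i$, and let $j\ne i$. Then*
$$\sum_q|\Lambda_j(C_q,t^q)|=\tilde O\big(T+n\,w(I_j)\big).$$

*Proof.* Slope zero adds at most one member to a list, so we consider only positive slopes. If $w(I_j)=1/N$, the term $\mu z_j(s)$ varies by less than one on $I_j$, and all positive slopes have the same winner. Otherwise the sides on axis $i$ have width greater than $1/N$, so their ranges $[a_q,b_q]$ have disjoint interiors. Order the boxes along axis $i$.

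*Overlap of windows.* Let $\omega=\min_q(b_q-a_q)$. Let $\pi^-$ and $\pi^+$ be the products of the lower and upper ends of the ranges on the axes other than $i,j$. Then $0<\pi^+\le1$ and $\pi^+-\pi^-\le d\omega$. The $q$-th window is $W_q=[na_q\pi^-,nb_q\pi^+]$, and all slopes are at most $M=n\pi^+$.

If $W_q$ meets $[\mu,\mu+\Delta]$, then $b_q\ge\mu/M$ and $a_q\le(\mu+\Delta+nd\omega)/M$. So the number of windows meeting an interval of length $\Delta$ is at most
$$2+\frac{d+\Delta/(n\omega)}{\pi^+}.\tag{2}$$
In particular, every slope lies in at most $K=(d+2)/\pi^+$ windows, and $KM=O(n)$.

*Switches.* Let $F_q$ be the set of points inside $I_j$ whose ranks are at most $t^q$ on all other axes. Then $F_1\subseteq\dots\subseteq F_T$. At step $q$, the winners of a node depend only on the points of $F_q$ inside it.

A node $v$ *switches* at $q$ if both its children contain winners of $v$ for positive slopes in $W_q$. The number of winners of a node is at most one plus the number of switching nodes in its subtree. Indeed, consecutive pairs of winners have distinct lowest common ancestors, and these ancestors switch.

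The values in the left child of $v$ are at most those in the right child. So the difference between the two children's maxima in (1) is monotone in $\mu$. For a fixed set of points inside $v$, every window in which $v$ switches therefore contains one fixed slope. Hence $v$ switches at most $K$ times for that set. If the set is empty, $v$ does not switch.

Now fix a node $u$ and an integer $g\ge0$, and consider the steps at which at most $g$ points of $F_q$ are inside $u$. These steps form an initial segment. Each of the at most $g$ points is inside $O(\log n)$ nodes. So these steps produce $O(Kg\log n)$ switches in the subtree of $u$.

*Light nodes.* Call a child of $v$ *light* at $q$ if at most $Mw(v)$ points of $F_q$ are inside it. For $\sigma=+$, descend from $I_j$ as follows, passing straight through nodes with one child.

- If the right child is light, set it aside and go left.
- Otherwise go right. In this case the last position of the right child beats the whole left child at every slope up to $M$.

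For $\sigma=-$, exchange left with right and last with first.

Every winner of $I_j$ is the final leaf or a winner of one of the $O(\log n)$ light nodes set aside. The total is therefore at most
$$O(T\log n)+O(K\log n)\sum_v\lfloor Mw(v)\rfloor,$$
where $v$ runs over the subtree of $I_j$. Nodes of width $1/N$ contribute zero. At each depth, the widths of the other nodes sum to at most $w(I_j)$. Since $KM=O(n)$, the lemma follows. □

### 2.3 Cells

A side of a box is **crossed** if some point is inside both it and another side of the box. Start from all products of $r$-blocks. In round $h=0,1,2,\dots$, subdivide every current box by replacing each crossed side of depth $h$ by its children.

An uncrossed side stays uncrossed, so crossed sides have depth at least $h$ when round $h$ begins. After $O(\log n)$ rounds no side is crossed. We call the final boxes **cells**. On a cell $C$,
$$c(t)=c_0+\sum_jf_j(t_j)\tag{3}$$
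for some integer functions $f_j$. Hence the lists $\Lambda_j(C)$ do not depend on $t$.

**Lemma 2.3.** *There are $\tilde O(n^{d/2})$ cells. In each cell one can choose an axis with a widest side, called the **pivot**, so that*
$$\sum_C\ \sum_{j\ne\operatorname{pivot}(C)}|\Lambda_j(C)|=\tilde O(n^{d/2}).$$
*The cells, the pivots and these lists can be computed in $\tilde O(n^{d/2})$ time.*

*Proof.* Let a cell have sides $I_j$ of depths $h_j$. If $I_j$ is not an $r$-block, it was created in round $h_j-1$. At that time some point $p_j$ was inside the parent of $I_j$ and inside the current side on another axis $k(j)$.

That other side was either already deeper or was split in the same round. Hence $h_{k(j)}\ge h_j$. If equality holds, then $p_j$ is inside the parent of $I_{k(j)}$.

Fix the *pattern* of the cell: the depths, the set of sides that are $r$-blocks, and the map $k$. There are $\tilde O(1)$ patterns. We specify the sides in order of decreasing depth, breaking ties by index. The next unspecified side $I_j$ falls under one of three cases.

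(a) It is an $r$-block. There are $\tilde O(r)$ choices.

(b) It is not, and $I_{k(j)}$ is already specified. Then $p_j$ is inside the $r$-block containing $I_{k(j)}$, which leaves at most $2r$ choices for $I_j$.

(c) It is not, and $I_{k(j)}$ is unspecified. Then the two depths are equal. We specify both sides by $p_j$ and two bits, which gives at most $4r^2$ choices.

So there are $\tilde O(r^d)$ cells.

Let the pivot $i$ be the axis treated in the last step. Its depth is minimal. Cells with the same pattern and the same sides off axis $i$ form a stack. By Lemma 2.2, a stack of $T$ cells contributes $\tilde O(T+nw(I_i))$, and the terms $T$ sum to $\tilde O(r^d)$.

It remains to sum $nw(I_i)$ over the stacks. We may assume $w(I_i)=2^{-h_i}$, since otherwise $nw(I_i)<1$.

- If the last step is (a) or (b), there are $\tilde O(r^{d-1})$ stacks, and $nw(I_i)\le r$.
- If it is (c), choose $I_{k(i)}$ directly among the at most $2^{h_i}$ nodes of its depth. There are $\tilde O(r^{d-2}2^{h_i})$ stacks, and $nw(I_i)=n2^{-h_i}$.

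In both cases the product is $\tilde O(r^d)$.

For the running time, crossed sides are detected by range counting, and no round has more boxes than there are cells. Lemma 2.1 produces the lists. □

### 2.4 Algorithm for the one-sided statistic

To **complete** a tuple on the non-pivot axes of a cell, we append the best pivot position. This is one winner query.

> **Data:** $n$ points, with $\sigma=-$. **Result:** $D^-$.
>
> Record the value $0$. For every cell $C$:
>
> 1. For each non-pivot axis $j$ and each $s\in\Lambda_j(C)$, multiply the slope interval of $s$ by $z_j(s)$. Call the result $J_j(s)$.
> 2. Sweep $V$ over $(0,\infty)$. List every tuple $(s_j)$ for which some $V$ lies in all the intervals $J_j(s_j)$.
> 3. Complete each listed tuple and record $\Phi$.
>
> Return the largest recorded value divided by $n$.
>
> **Algorithm 1:** Evaluation of $D^-$.

**Theorem 2.4.** *For fixed $d\ge3$, Algorithm 1 evaluates $D^-$ exactly in $\tilde O(n^{d/2})$ time.*

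*Proof.* If $\operatorname{vol}(t^*)=0$, then $D^-=0$. Otherwise put $V=n\operatorname{vol}(t^*)$. Each $t_j^*$ wins at slope $V/z_j(t^*_j)$, so $V\in J_j(t_j^*)$. Thus the non-pivot part of $t^*$ is listed, and its completion is optimal.

For $\sigma=-$, the value $z_j$ of the winner is nondecreasing in $\mu$. Its product with $\mu$ is therefore strictly increasing wherever it is positive. So on each axis the intervals $J_j(s)$ are disjoint within $(0,\infty)$. The sweep meets $O(\sum_j|\Lambda_j(C)|)$ endpoints and lists that many tuples. Lemma 2.3 gives the time bound. □

For $\sigma=+$ the winner moves the other way and the intervals can overlap. The short lists still give a fast approximation.

**Theorem 2.5.** *For fixed $d\ge3$ and $0<\delta\le1$, $D$ can be computed with additive error $\delta/n$, or within a factor $1+\delta$, in $\tilde O(n^{d/2}/\sqrt\delta)$ time.*

*Proof.* In each cell, add the non-pivot axes one at a time, maintaining a set $X$ of partial tuples. To add axis $j$, replace $X$ by $X\times\Lambda_j(C)$ and form the convex function
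$$\mu\mapsto\max_{x\in X}\sigma\Big(\sum_kf_k(x_k)-\mu\operatorname{vol}(x)\Big)$$
on the window of the remaining sides.

That window has length at most $dr$, and the derivative varies by at most $d/r$. Cut the window into $O(\delta^{-1/2})$ intervals of length at most $r\sqrt\delta$, in whose interiors the derivative varies by at most $\sqrt\delta/r$. For each interval keep one tuple that is optimal at an interior point. This lowers the function by at most $\delta$.

The remaining coordinates of $t^*$ always give a slope in the window. So completing the final tuples yields at least $\Phi(t^*)-d\delta$.

A cell costs $\tilde O(\delta^{-1/2}\sum_j|\Lambda_j(C)|)$. Run the procedure for both signs and rescale $\delta$. The relative bound follows from $D\ge1/(2n)$. □

## 3 Evaluating the two-sided statistic

We use the following **dynamic program**, as in [6], wherever the count is additive as in (3). Add the axes one at a time. For each value of $\sum f_j$, keep one tuple of best volume: smallest if $\sigma=+$, largest if $\sigma=-$. If each $f_j$ varies by at most $g$ on its list, this takes $\tilde O((g+1)\sum_j|\Lambda_j|)$ time and leaves $O(g+1)$ tuples.

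Fix a power of two $\ell$ with $2\le\ell\le r$. The dynamic program will handle cells with at most one side of width at least $\ell/N$. The other cells must share their work.

### 3.1 Keeping track of envelopes

Split the axes into $a\ge1$ **inner** and $b\ge1$ **outer** ones, and write $t=(x,y)$ accordingly. For a power of two $\lambda\le\ell$, a **$\lambda$-cube** $P$ is a product of $\lambda$-blocks on the inner axes. A point is **active** if it is inside a side of $P$. There are at most $a\lambda$ active points.

On each outer axis, take the highest nodes that lie in an $(N/\lambda)$-block and have no active point inside. There are $\tilde O(\lambda)$ of them, and they partition the axis. Let $R$ be a product of such nodes with at least one side of width at least $\ell/N$. We call $(P,R)$ a **state** of level $\lambda$.

For a cube $P'\subseteq P$, define the **envelope**
$$E_{P',R}(\mu)=\max_{x\in P'}\sigma\,(c(x,y)-\mu\operatorname{vol}(x)),\qquad\mu\in W(R),$$
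where $y$ is the lowest corner of $R$. Any other $y\in R$ changes $c(\cdot,y)$ on $P$ by a constant. We store the linear pieces in order, each labelled with a tuple $x$ that attains it.

**Lemma 3.1.** *The envelopes of all states of level $\lambda$ have*
$$\tilde O\big(N^a\lambda^{\,b-a+1-1/a}\big)\tag{4}$$
*pieces in total. They can be computed within the same bound, directly if $\lambda=1$ and from level $\lambda/2$ otherwise.*

*Proof.* A $1$-cube is a single tuple, so let $\lambda\ge2$. A $\lambda$-cube $P$ consists of $\tilde O(1)$ cubes $P'$ of level $\lambda/2$. For a state $(P,R)$, each such $P'$ has a state $(P',R')$ with $R$ lying in $R'$.

So $E_{P',R}$ is a restriction of $E_{P',R'}$, up to a constant, and we extract it by binary search. Then $E_{P,R}$ is the maximum of these restrictions. It suffices to bound the total number of pieces of the envelopes $E_{P',R}$, where $P'$ is $P$ or one of these smaller cubes.

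Let $I_j$ be the sides of $P'$. For each piece, take the lexicographically smallest maximizer at an interior slope. Let $S_j$ be the set of $j$-th coordinates of these maximizers. Different pieces have different counts, so the number of pieces is at most
$$\min\Big(a\lambda+1,\ \prod_j|S_j|\Big)\le(a\lambda+1)^{1-1/a}\sum_j|S_j|.\tag{5}$$

Each of these maximizers satisfies $x_j\in\Lambda_j(P'\times R,(x,y))$. This list depends on $x$ only through comparisons with the points inside $I_j$. These comparisons divide $P'$ into at most
$$\kappa_j(P')=\prod_{k\ne j\text{ inner}}\big(1+\#\{\text{points inside both }I_j\text{ and }I_k\}\big)$$
classes.

Group the boxes $P'\times R$ by a widest axis of $R$ and by the other sides of $R$. This gives $\tilde O(\lambda^{b-1})$ stacks of $\tilde O(\lambda)$ boxes each. Apply Lemma 2.2 to each stack and each class. Since $nw(I_j)\le\lambda$, we get
$$\sum_R|S_j|=\tilde O(\kappa_j(P')\,\lambda^b).$$

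For fixed $I_j$, the sum over $I_k$ of the $k$-th factor of $\kappa_j$ is $\tilde O(N/\lambda)+\lambda=\tilde O(N/\lambda)$, because $\lambda\le r$. Hence $\sum_{P'}\kappa_j(P')=\tilde O((N/\lambda)^a)$. Together with (5), this gives (4). □

### 3.2 Skipping the lowest levels in odd dimension

For $a=b+1$, the bound (4) is $\tilde O(N^{(d+1)/2}\lambda^{-1/a})$. Only the lowest levels are then too expensive.

Alman and Vassilevska Williams [11] solve all-pairs shortest paths, and hence the $(\min,+)$ matrix product, in truly subcubic time for polynomially bounded integer weights. By [16], a $(\min,+)$-convolution of length $L$ reduces to $O(\sqrt L)$ such products of order $\sqrt L$. This gives the following fact.

> **(C)** There is $\varepsilon\in(0,1)$ such that the $(\min,+)$-convolution of two integer sequences of length $L$, with entries bounded by $L^{O(1)}$, can be computed in $O(L^{2-\varepsilon})$ time.

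Round $N^{1/5}$ down to a power of two $L$. Then round $L^{\varepsilon/10}$ down to a power of two $u$.

**Lemma 3.2.** *Suppose that $a=b+1$, that $\ell\ge N^{2/5}$, and that the coordinates are $O(\log n)$-bit rationals. Then the envelopes of all states of level $L$ can be computed in $\tilde O(N^au^{-1/a})$ time.*

*Proof.* There are $\tilde O(N(N/L)^{a-2})$ $L$-cubes with a point inside two of their sides. We build their envelopes from level $1$. An envelope of level $\lambda$ has $O(\lambda)$ pieces, so this costs $\tilde O(L^a)$ per cube and $\tilde O(N^{a-1}L^2)$ in total.

Fix any other $L$-cube $P$. For each $y$ the count is additive on $P$, so the inner lists do not depend on $x$. By the stack argument in Lemma 3.1, the inner lists of all states of a $\lambda$-cube in $P$ have total size
$$\tilde O(\lambda^{a-1}).\tag{6}$$

*Bins.* Cut $(0,n]$ into bins of length $aL^2$. For an inner axis $j$, let $\Pi_j$ be the interval of products of numbers from the ranges of the other sides of $P$. Its length is at most $aL/N$.

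Whatever $y$ is, the winner of a $u$-block on axis $j$ can change at a positive slope $\theta$ only if
$$\theta=\frac{g}{z_j(s')-z_j(s)}$$
for positions $s<s'$ in the block and an integer $1\le g\le u$. There are at most $u^3$ such slopes, and each is at least $N/u$.

We say that $\theta$, and its block, *mark* every bin containing some $\mu$ with $\theta\in\mu\Pi_j$. If $\mu\pi=\mu'\pi'=\theta$ with $\mu<\mu'\le n$ and $\pi,\pi'\in\Pi_j$, then $\pi\ge1/u$. Hence $\mu'-\mu=\mu'(\pi-\pi')/\pi<aLu$, so $\theta$ marks at most two bins.

Each side of $P$ thus makes $\tilde O(Lu^2)$ marks. Call a bin *bad* if more than $L/u^6$ of the $u$-blocks in one side mark it, and *good* otherwise. There are $\tilde O(u^8)$ bad bins.

*Good slopes.* Call a $u$-cube in $P$ *colliding* if two of its sides mark the same good bin. There are $\tilde O(Lu^2\cdot L/u^6)$ such pairs of sides, and so $\tilde O((L/u)^a/u^2)$ colliding cubes. Each has $\tilde O(u^{a-1})$ states, which the dynamic program solves in $\tilde O(u^2)$ time apiece. The total is $\tilde O(L^a/u)$.

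For a state of a non-colliding $u$-cube, produce its inner lists. Sort the marks made by the slopes at which their winners change. Disregarding the winner at slope zero, which gives each axis one more option, we have two cases.

- Across a run of unmarked bins, all winners are fixed.
- In a marked good bin, the winners on all axes but one are fixed. That axis has at most one more winner than it has marks in the bin.

So we can list $O(\sum_j|\Lambda_j|)$ tuples that include a maximizer for every good slope in the window. By (6), this costs $\tilde O(L^a/u)$ for all non-colliding cubes.

Now merge from level $u$ up to level $L$ as in Lemma 3.1. Keep only the pieces that are optimal on a nondegenerate interval of good slopes. These are pieces of the true envelopes, so by (4) the merging costs $\tilde O(N^au^{-1/a})$ over all $P$. It yields $E_{P,R}$ whenever $W(R)$ meets no bad bin.

*Bad slopes.* Group the remaining states of $P$ into $\tilde O(L^{a-2})$ stacks as before. For one stack, let $\pi^+$ be the product of the upper ends of the ranges of its common outer sides.

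If $\pi^+\le1/u$, all slopes are at most $n/u$. Counts then vary by at most $L/u$ on each list. By (6), the dynamic program handles all such stacks in $\tilde O(L^a/u)$ time.

If $\pi^+>1/u$, apply the calculation (2) to the windows $W(R)$, with $\Delta=aL^2$ and $\omega\ge\ell/N\ge L^2/N$. It shows that a bin meets $O(u)$ windows of the stack. Only $\tilde O(L^{a-2}u^9)$ states therefore remain.

For each of them, the best volume for every count is given by $a-1$ convolutions of length $O(L)$, of type $(\min,\times)$ or $(\max,\times)$. Distinct nonzero products have ratio at least $1+n^{-O(1)}$. So we may replace the entries by scaled logarithms rounded to $O(\log n)$ bits. We use a sufficiently negative number for $\log0$, and we append indices as low-order bits to recover the tuples.

By (C), these states cost $\tilde O(L^{a-\varepsilon}u^9)=\tilde O(L^a/u)$. Summing over the $\tilde O((N/L)^a)$ cubes $P$ finishes the proof. □

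### 3.3 Algorithm for the two-sided statistic

> **Data:** $n$ points, a sign $\sigma$ and the parameter $\ell$. **Result:** $D^\sigma$.
>
> 1. In every cell with at most one side of width at least $\ell/N$, run the dynamic program on the non-pivot lists. Complete the resulting tuples and record $\Phi$.
> 2. For every split of the axes into $A$ and $B$ with $|A|=\lfloor d/2\rfloor$, build the envelopes of level $\ell$ twice: with $A$ inner, and with $B$ inner. Then, for every state $(P,R)$ of the first kind and every $\ell$-cube $Q$ on $B$ that meets $R$:
>    - Let $\mu^-$ and $\mu^+$ be $n$ times the volumes of the lowest and highest corners of $Q\cap R$.
>    - Take a minimal set of pieces of $E_{P,R}$ that covers $[\mu^-,\mu^+]$.
>    - For each of their labels $x$, look for a state $(Q,S)$ with $x\in S$. If it exists, read the label $y$ of $E_{Q,S}$ at $n\operatorname{vol}(x)$ and record $\Phi(x,y)$.
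>
> Return the largest recorded value divided by $n$.
>
> **Algorithm 2:** Evaluation of $D^\sigma$.

**Theorem 3.3.** *Algorithm 2 evaluates $D^\sigma$ exactly. With a suitable $\ell$, it gives $D$ in time*

- *$\tilde O\big(n^{(d+1)/2-1/(d^2-2d+2)}\big)$ for fixed even $d\ge4$;*
- *$O(n^{(d+1)/2-\gamma_d})$, with $\gamma_d>0$, for fixed odd $d\ge3$ and $O(\log n)$-bit rational coordinates.*

*Proof.* Every recorded number is a value of $\Phi$. If the cell of $t^*$ is treated in step 1, the maximum is recorded there. Otherwise that cell has two sides $I_\alpha,I_\beta$ of width at least $\ell/N$.

Let $h$ be the depth of $I_\beta$. When round $h$ began, $I_\beta$ was an uncrossed side of the box containing $t^*$. Every other side $k$ of that box was an $r$-block or had depth at most $h$, so it contained the $\ell$-block of $t_k^*$. Hence no point is inside both $I_\beta$ and one of these $\ell$-blocks. The same holds for $I_\alpha$.

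Take a split with $\alpha\in A$ and $\beta\in B$. Write $t^*=(x^*,y^*)$, and let $P\ni x^*$ and $Q\ni y^*$ be $\ell$-cubes. The nodes $I_\alpha$ and $I_\beta$ lie in $r$-blocks, hence in $(N/\ell)$-blocks. So there are states $(P,R)$ and $(Q,S)$ with $y^*\in R$, $x^*\in S$, where $I_\beta$ lies in a side of $R$ and $I_\alpha$ in a side of $S$.

Moreover, side $\alpha$ of $P$ lies in $I_\alpha$. So every $x\in P$ belongs to the outer box of some state of $Q$.

Since $n\operatorname{vol}(y^*)\in[\mu^-,\mu^+]$, one of the labels $x$ maximizes $\Phi(\cdot,y^*)$ on $P$. The corresponding $y$ maximizes $\Phi(x,\cdot)$ on $Q$. Therefore $\Phi(x,y)\ge\Phi(x,y^*)\ge\Phi(t^*)$, which proves correctness.

For the running time put $m=\lfloor d/2\rfloor$, $b=d-m$ and $\rho=r/\ell$. Step 1 costs $\tilde O(n^{d/2}\ell)$ by Lemma 2.3. By Lemma 3.1, the same bound covers the envelopes with $A$ inner. For even $d$ it also covers those with $B$ inner.

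There are $\tilde O((N/\ell)^d)=\tilde O(n^{d/2}\rho^d)$ triples $(P,R,Q)$. Each uses one label, plus one for every breakpoint of $E_{P,R}$ in $(\mu^-,\mu^+)$.

For fixed $R$, the boxes $Q\cap R$ form a grid with $\tilde O(\rho^2)$ parts per axis. Along a diagonal of this grid, the open intervals $(\mu^-,\mu^+)$ are disjoint. So each breakpoint is used $\tilde O(\rho^{2b-2})$ times. Bounding the number of breakpoints by (4), the costs so far total
$$\tilde O\Big(n^{d/2}\big(\ell+\rho^d+\rho^{d-2}\ell^{1-1/m}\big)\Big).\tag{7}$$

For even $d$, take $\rho=\Theta(n^{1/(d^2-2d+2)})$. Then $\ell=\Theta(\rho^{m(d-2)})$, and all three terms in the inner bracket are $O(\ell)$.

For odd $d$, take $\rho=\Theta(n^{1/(2d^2)})$. For large $n$ we have $\ell\ge N^{2/5}$ and $\rho^d\le\ell^{1/m}$, so (7) is $\tilde O(n^{(d+1)/2}/\rho)$. Build the envelopes with $B$ inner by Lemma 3.2 at level $L$, and by Lemma 3.1 above it. This costs $\tilde O(n^{(d+1)/2}u^{-1/(m+1)})$. Any positive $\gamma_d<\min\{1/(2d^2),\ \varepsilon/(25(d+1))\}$ therefore works. □

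## 4 Lower bounds

The combinatorial clique hypothesis says that no combinatorial algorithm detects a $d$-clique in a $\nu$-vertex graph in $O(\nu^{d-\gamma})$ time, for any $\gamma>0$. "Combinatorial" is the customary informal term excluding methods such as fast matrix multiplication. The two reductions below are unconditional.

**Theorem 4.1.** *Fix $d\ge3$. From a $\nu$-vertex graph one can construct, in $\tilde O(\nu^2)$ time, a set of $\tilde O(\nu^2)$ points with $O(\log\nu)$-bit coordinates such that either of $D^-$ and $D$ decides whether the graph has a $d$-clique. Under the hypothesis, no combinatorial algorithm evaluates either statistic in $O(n^{d/2-\gamma})$ time.*

*Proof.* Start with $n$ Halton points. Every axis-parallel box contains $n$ times its volume of these points, up to an integer error bound $H=O(\log^dn)$ [17]. Put $K=\binom d2$, $M=2H+1$ and $T=KM\nu$. Choose $n=\tilde O(\nu^2)$ with $4^{-d}n/\nu^2\ge KM+H$.

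Split $[1/2,1)$ into equal intervals $J_v$, one for each vertex. For all axes $j<k$ and every ordered edge $(v,w)$, consider the points whose coordinates other than $j,k$ are below $1/4$. Choose $M$ of them with coordinates $j,k$ in the open lower halves of $J_v,J_w$, and $M$ with these coordinates in the open upper halves.

Match each lower point $p$ with an upper point $q$, and exchange $p_j$ with $q_j$. Finally, move $T$ points from $(1/4,1/2)^d$ to $(1,\dots,1)$. The boxes used are disjoint and contain enough points.

Let $\Delta(x)=n(\operatorname{vol}(x)-F_n(x))$. An exchange alters the count at $x$ by at most one, and only if $x_j\in J_v$. If some coordinate of $x$ is below $1/4$, the moved points have no effect, so $|\Delta(x)|\le T+H$.

If all coordinates are at least $1/4$, an exchange lowers the count by exactly
$$\mathbf 1[p_j\le x_j<q_j]\cdot\mathbf 1[p_k\le x_k<q_k].$$
The moved points lower it by between $0$ and $T$, and by exactly $T$ on $[1/2,1)^d$.

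Without a clique, at most $K-1$ pairs of axes contribute at any $x$. Hence $nD\le T+(K-1)M+H$. With a clique, let $x$ consist of the midpoints of its intervals. Then $nD^-\ge T+KM-H$, which is larger. □

The next problem is a decision form of $(\min,+)$-convolution; see [18] for the equivalences.

**Theorem 4.2.** *Let $a,b,c$ be integer sequences of length $m$, with entries bounded in absolute value by $U=m^{O(1)}$. Deciding whether $a_i+b_j+c_k<0$ for some $i+j+k=m$ reduces in $\tilde O(m)$ time to evaluating $D$ for $O(m)$ points in $[0,1]^3$ with $O(\log m)$-bit coordinates.*

*Proof.* Put $\eta=1/(100m^2U)$ and $x_i=\frac1{10}\exp(i/m-1/3+\eta a_i)$ for $1\le i\le m$. Define $y_j$ and $z_k$ likewise from $b$ and $c$. These sequences increase and stay below $1/5$.

Take the points $(x_i,0,0)$, $(0,y_j,0)$ and $(0,0,z_k)$, together with $T=997m$ copies of $(x_1,y_1,z_1)$. Thus $n=1000m$.

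We have $nD^-\le n/5<T$, and a box missing the repeated point contains at most $3m$ points. The remaining candidates for $nD$ are
$$T+m\,(1+v-e^{v+\eta s}),\qquad v=\frac{i+j+k-m}{m}\in[-1,2],\quad s=a_i+b_j+c_k.$$

On this interval $e^v\ge1+v+v^2/3$. So a candidate with $v\ne0$ is at most $T-1/(3m)+3e^2mU\eta<T$. A candidate with $v=0$ is at most $T$ if $s\ge0$, and at least $T+m\eta/2$ if $s<0$.

Rounding the coordinates to within $10^{-5}\eta$ changes $nD$ by at most $0.03\,m\eta$, which preserves the gap. □

## 5 Implementation

The results are asymptotic, and the algorithms have not been implemented. Apart from the subroutine (C), they use only range trees, sorting and planar convex hulls. The hidden powers of $\log n$ grow with $d$, and we bound memory only by the running time.

For $D^-$ the upper bound matches the conditional lower bound. For exact evaluation of $D^+$, and hence of $D$, a gap remains. By Theorem 4.2, reaching exponent $d/2$ at $d=3$ would solve the convolution problem above in about $m^{3/2}$ time. We do not know whether exponent $d/2$ is attainable for $d\ge4$.

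## References

[1] K. Zawistowski, *Algorithm for exact evaluation of bivariate two-sample Kolmogorov-Smirnov statistics in O(n log n) time*. Preprint, 2019.

[2] D. Dobkin, D. Gunopulos, W. Maass, *Computing the maximum bichromatic discrepancy, with applications to computer graphics and machine learning*. J. Comput. Syst. Sci. 52, 1996.

[3] T. M. Chan, *Klee's measure problem made easy*. FOCS 2013.

[4] P. M. Jacobs, F. Namjoo, J. M. Phillips, *Efficient and stable multi-dimensional Kolmogorov-Smirnov distance*. arXiv:2504.11299.

[5] A. Justel, D. Peña, R. Zamar, *A multivariate Kolmogorov–Smirnov test of goodness of fit*. Statist. Probab. Lett. 35, 1997.

[6] D. Dobkin, D. Eppstein, D. Mitchell, *Computing the discrepancy with applications to supersampling patterns*. ACM Trans. Graph. 15, 1996.

[7] M. Overmars, C.-K. Yap, *New upper bounds in Klee's measure problem*. SIAM J. Comput. 20, 1991.

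[8] C. Doerr, M. Gnewuch, M. Wahlström, *Calculation of discrepancy measures and applications*. In A Panorama of Discrepancy Theory, Springer, 2014.

[9] A. B. Owen, *Randomized quasi-Monte Carlo integration*. arXiv:2608.17143.

[10] P. Giannopoulos, C. Knauer, M. Wahlström, D. Werner, *Hardness of discrepancy computation and ε-net verification in high dimension*. J. Complexity 28, 2012.

[11] J. Alman, V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*. arXiv:2610.06783.

[12] J. Basch, L. Guibas, J. Hershberger, *Data structures for mobile data*. J. Algorithms 31, 1999.

[13] J. Barbay, T. M. Chan, G. Navarro, P. Pérez-Lantero, *Maximum-weight planar boxes in O(n²) time (and better)*. Inform. Process. Lett. 114, 2014.

[14] T. M. Chan, *A (slightly) faster algorithm for Klee's measure problem*. Comput. Geom. 43, 2010.

[15] M. Overmars, J. van Leeuwen, *Maintenance of configurations in the plane*. J. Comput. Syst. Sci. 23, 1981.

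[16] D. Bremner et al., *Necklaces, convolutions, and X+Y*. Algorithmica 69, 2014.

[17] J. H. Halton, *On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals*. Numer. Math. 2, 1960.

[18] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk, *On problems equivalent to (min,+)-convolution*. ACM Trans. Algorithms 15, 2019.
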